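# Directional Derivative of a Nondegenerate Polyhedral Mapping: a Short Proof, a Correction and an Application

Claude

*Autonomous unpublished manuscript*

A short proof is given that $G(x)=\{z\mid Az\le h(x)\}$ is directionally differentiable, in the sense of Tyurin and of Banks and Jacobs, wherever $h$ is directionally differentiable and $G(x)$ is a nonempty nondegenerate polytope. This is the differentiability theorem of Xia, Wang and Zhang (2003), without its irredundancy assumption. The proof yields an explicit derivative and an error bound. The formula for the derivative printed in 2003 turns out to be false in general. We correct it, determine when it is valid for all values of the derivative of $h$, and show that rescaling the inequalities always makes it valid. Under the same nondegeneracy, a sharp local Lipschitz constant is obtained for the solution set of a linear program with perturbed right-hand side.

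*Keywords:* Set-valued mapping, directional derivative, simple polytope, perturbed linear programming

*Mathematics Subject Classification:* 54C60, 52B11, 90C31

## 1. Introduction

Derivatives of set-valued mappings have been defined in several ways, see Aubin and Frankowska (1990). The one considered here goes back to Tyurin (1965) and Banks and Jacobs (1970), and its values are pairs of convex sets.

Throughout, $\|\cdot\|$ is the Euclidean norm or the associated matrix norm, $\rho_H$ is the Hausdorff distance, and $\delta^*(\cdot\mid X)$ is the support function of $X$. Let $\Omega\subset\Re^n$ be open, and let $G$ assign a compact convex subset of $\Re^m$ to each point of $\Omega$.

**Definition 1.1.** A pair $[G^+,G^-]$ of nonempty compact convex sets is a *directional derivative* of $G$ at $x$ in the direction $v$ if
$$\rho_H\big(G(x+\alpha v)+\alpha G^-,\ G(x)+\alpha G^+\big)=o(\alpha)\qquad(\alpha\downarrow0).\tag{1}$$

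For nonempty compact convex sets, support functions are additive and
$$\rho_H(X,Y)=\max_{\|u\|=1}|\delta^*(u\mid X)-\delta^*(u\mid Y)|,\tag{2}$$
see [9, Sections 1.7 and 1.8]. Hence (1) implies, for every $u\in\Re^m$,
$$\lim_{\alpha\downarrow0}\frac{\delta^*(u\mid G(x+\alpha v))-\delta^*(u\mid G(x))}{\alpha}=\delta^*(u\mid G^+)-\delta^*(u\mid G^-).\tag{3}$$

Let $A$ be an $n\times m$ matrix with rows $a_i^T$, where $n>m$, and let $h:\Omega\to\Re^n$. Our subject is the mapping
$$G(x)=F(h(x)),\qquad\text{where }F(p)=\{z\in\Re^m\mid Az\le p\}.\tag{4}$$
Extending work of Pecherskaya (1986), Xia, Wang and Zhang (2003) studied (4) with $\|a_i\|=1$, under the assumptions AM1–AM3 recalled in Section 2. Their main result [13, Theorem 2.9], which follows seven lemmas, states that $G$ is directionally differentiable and that for large $N$ a derivative is given by
$$G^\pm=\{g\mid Ag\le h'_\pm(x;v)+N\mathbf e\}.\tag{5}$$
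Here $\mathbf e=(1,\dots,1)^T$, and $h'_\pm(x;v)\ge0$ are the componentwise positive and negative parts of $h'(x;v)$.

The differentiability is true, but (5) can fail under AM1–AM3 (Example 2.5), so the theorem cannot be proved exactly as printed. We prove it, without AM3, with $\mathbf e$ replaced by $h(x)$ or by any other vector that is *compatible* with $G(x)$ in the sense of (6) below. This includes (5) itself whenever $\mathbf e$ is compatible, which can always be arranged by rescaling the inequalities. When $\mathbf e$ is not compatible, (5) fails for some value of $h'(x;v)$.

The closest related work concerns the type cones of McMullen (1973), see also Meyer (1974) and Baldoni et al. (2014). On such a cone of right-hand sides, the vertices of $F(p)$ are linear in $p$ and $F$ is additive. Explicit versions are given by Villanueva, Müller and Houska [12, Theorem 2] and by Houska, Müller and Villanueva [4, Lemma 1]. The corrected theorem could be deduced from these results, but one would first have to prove that the vertex description holds on the whole cone. In [12] this is done by measuring the normal cones on the sphere and passing to a limit.

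Our simplification is that the structure of $G^\pm$ need not be determined at all. Both sums in (1) are sets $F(p)$ with $p$ *close to $h(x)$*, where the vertices are found by continuity. The main proof therefore uses no duality, normal cones, support functions or error bounds for linear inequalities. Its ingredients are classical: Lemma 2.1 is the familiar stability of nondegenerate vertices (compare [12, Corollary 2]), and the splitting of convex combinations in (10) also occurs in the proof of [4, Lemma 1].

Section 2 contains the proof, followed by the discussion of (5). Section 3 derives the Lipschitz estimates of [13] for linear programs from the same lemma.

## 2. Directional derivative of the feasible set mapping

Fix $x\in\Omega$ and $v\in\Re^n$, and put $b=h(x)$. The assumptions of [13] are as follows.

**AM1** The directional derivative $d=h'(x;v)$ exists.

**AM2** $G(x)$ is nonempty and bounded, and at each of its vertices the normals $a_i$ of the active inequalities are linearly independent.

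**AM3** Whenever $y\in\Omega$ and $G(y)\ne\emptyset$, each inequality defines a facet of $G(y)$.

We do not assume AM3 or $\|a_i\|=1$ unless this is stated.

A *basis* is a set $B$ of $m$ row indices for which the submatrix $A_B$ is invertible. Its *basic point* and its *slacks* are the linear functions of $p$ given by
$$z_B(p)=A_B^{-1}p_B,\qquad s_{B,i}(p)=p_i-a_i^Tz_B(p)\quad(i\notin B).$$
Thus $z_B(p)\in F(p)$ if and only if all slacks of $B$ at $p$ are nonnegative. The main proof quotes one fact [10, Chapter 8]: *a bounded set $F(p)$ is the convex hull of its vertices, and these are exactly the basic points $z_B(p)$ that lie in $F(p)$.*

Under AM2 every $F(p)$ is bounded. Otherwise there would be a $g\ne0$ with $Ag\le0$, and $G(x)$ would be unbounded.

Let $\mathcal B$ be the set of bases $B$ with $z_B(b)\in G(x)$. We call $w\in\Re^n$ *compatible* with $G(x)$ if
$$s_{B,i}(w)>0\qquad\text{for all }B\in\mathcal B,\ i\notin B.\tag{6}$$
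By AM2 no vertex of $G(x)$ has more than $m$ active inequalities, so **$w=h(x)$ is always compatible**.

**Lemma 2.1.** *If AM2 holds, then $b$ has a neighbourhood $U$ such that*
$$F(p)=\operatorname{conv}\{z_B(p)\mid B\in\mathcal B\}\qquad\text{for all }p\in U.$$

**Proof.** At $p=b$, a basis in $\mathcal B$ has all its slacks positive, and any other basis has a negative slack. These finitely many strict inequalities persist for $p$ near $b$. For such $p$, the point $z_B(p)$ lies in $F(p)$ exactly when $B\in\mathcal B$. □

Write $d=d_+-d_-$ for the decomposition into positive and negative parts. For a compatible $w$, define
$$G_x^\pm(v)=\{g\mid Ag\le d_\pm+Nw\},\tag{7}$$
where $N$ is any number satisfying
$$N\ \ge\ N_0:=\max_{B\in\mathcal B,\ i\notin B}\frac{\max\{-s_{B,i}(d_+),\,-s_{B,i}(d_-)\}}{s_{B,i}(w)}.\tag{8}$$

**Theorem 2.2.** *Assume AM1 and AM2. Let $w$ be compatible with $G(x)$, for instance $w=h(x)$, and let $N\ge N_0$. Then $G$ is directionally differentiable at $x$ in the direction $v$, with derivative $[G_x^+(v),G_x^-(v)]$. More precisely, for all small $\alpha>0$,*
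$$\rho_H\big(G(x+\alpha v)+\alpha G_x^-(v),\ G(x)+\alpha G_x^+(v)\big)\le L\,\|h(x+\alpha v)-h(x)-\alpha d\|,\tag{9}$$
*where $L=\max_{B\in\mathcal B}\|A_B^{-1}\|$.*

**Proof.** Put $q^\pm=d_\pm+Nw$. By (8) we have $z_B(q^\pm)\in F(q^\pm)$ for every $B\in\mathcal B$. In particular, the polytopes $G_x^\pm(v)=F(q^\pm)$ are nonempty.

Let $q$ be $q^+$ or $q^-$, and suppose that $\alpha>0$ and that $p$ and $p+\alpha q$ lie in $U$. Then
$$F(p)+\alpha F(q)\ \subset\ F(p+\alpha q)\ =\ \operatorname{conv}\{z_B(p)+\alpha z_B(q)\mid B\in\mathcal B\}\ \subset\ F(p)+\alpha F(q).\tag{10}$$
The first inclusion comes from adding inequalities, and the equality is Lemma 2.1. The last inclusion holds because $z_B(p)\in F(p)$, $z_B(q)\in F(q)$ and the right-hand side is convex.

So all the sets in (10) coincide. Since $h(x+\alpha v)\to b$, we obtain for small $\alpha>0$
$$\begin{aligned}G(x+\alpha v)+\alpha G_x^-(v)&=\operatorname{conv}\{z_B(h(x+\alpha v)+\alpha q^-)\mid B\in\mathcal B\},\\ G(x)+\alpha G_x^+(v)&=\operatorname{conv}\{z_B(b+\alpha q^+)\mid B\in\mathcal B\}.\end{aligned}$$
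As $q^+-q^-=d$, the two points with index $B$ differ by $z_B(r)$, where $r=h(x+\alpha v)-b-\alpha d$. Convex combinations with equal weights therefore differ by at most $L\|r\|$ in norm. This is (9), and $r=o(\alpha)$ by AM1. □

If $h$ is differentiable at $x$, the theorem applies to every $v$ with $d=\nabla h(x)v$, which is the corrected form of [13, Corollary 2.10].

The main proof is now complete. The rest of this section concerns the choice $w=\mathbf e$ made in (5).

**Corollary 2.3.** *Assume AM1 and AM2. If $\mathbf e$ is compatible with $G(x)$, then (5) is a directional derivative for all large $N$. One can always make $\mathbf e$ compatible by multiplying each inequality in (4) by a positive constant, which does not change $G$.*

**Proof.** The first claim is Theorem 2.2 with $w=\mathbf e$. For the second, Lemma 2.1 gives a point $z_0\in F(b-\varepsilon\mathbf e)$ for some $\varepsilon>0$. The vector $w=b-Az_0$ has positive components, and it is compatible because $s_{B,i}(Az_0)=0$. Divide the $i$-th inequality by $w_i$. This preserves AM1, AM2 and $\mathcal B$, and the new slacks at $\mathbf e$ are $s_{B,i}(w)/w_i>0$. □

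Thus (5) holds word for word once the normalization $\|a_i\|=1$ is replaced by a suitable one.

**Remark 2.4.** For $m=2$, unit normals are suitable under AM2 and AM3. Indeed, the two normals of a basis $B\in\mathcal B$ bound an arc of length $2\theta<\pi$ which contains no other $a_i$. The point $z_B(\mathbf e)$ lies on their bisector and has norm $1/\cos\theta$. Hence $a_i^Tz_B(\mathbf e)<1$ for $i\notin B$.

For $m=3$ this is no longer so. The next example uses a standard polytope, a roof whose ridge can run in either of two directions (compare [4, Example 1]).

**Example 2.5.** Take the unit vectors
$$a_{1,2}=\tfrac15(\pm3,0,4)^T,\qquad a_{3,4}=\tfrac15(0,\pm4,3)^T,\qquad a_5=(0,0,-1)^T,$$
and let $h(x)=x$ on
$$\Omega=\{x\in\Re^5\mid x>0,\ 4(x_3+x_4)<3(x_1+x_2)\}.$$
For $p>0$, the section of $F(p)$ at height $z_3=t\ge-p_5$ is a rectangle with sides $(5(p_1+p_2)-8t)/3$ and $(5(p_3+p_4)-6t)/4$, as long as both are nonnegative. Hence, for $u=(0,0,1)^T$,
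$$\delta^*(u\mid F(p))=\min\{\tfrac58(p_1+p_2),\ \tfrac56(p_3+p_4)\}.$$
On $\Omega$ the second term is strictly smaller. So $G(x)$ has five facets, four base vertices and two ridge vertices, with exactly three independent active normals at each vertex. Thus AM1–AM3 hold throughout $\Omega$.

Let $v=(0,0,1,0,0)^T$. The left side of (3) equals $5/6$. The sets (5) are $F(N\mathbf e+v)$ and $F(N\mathbf e)$, and both have height $5N/4$. The right side of (3) is therefore $0$, and (5) is not a derivative for any $N>0$.

The step of [13] that fails here is its Lemma 2.5. Inequalities 3 and 4 are both active on the ridge of $G(x)$, but they are not both active at any point of $F(N\mathbf e+v)$.

In fact the condition in Corollary 2.3 cannot be weakened.

**Theorem 2.6.** *Assume AM2, and suppose that $\mathbf e$ is not compatible with $G(x)$. Then there is a $d\in\{0,1\}^n$ such that, if $h'(x;v)=d$, the pair (5) is not a directional derivative for any $N>0$.*

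**Proof.** Choose $B\in\mathcal B$ and $i\notin B$ with $s_{B,i}(\mathbf e)\le0$, and put $u=\sum_{j\in B}a_j$. Whenever $F(q)\neq\emptyset$, we have
$$\delta^*(u\mid F(q))\le\sum_{j\in B}q_j,$$
with equality if and only if $z_B(q)\in F(q)$. Equality holds for $q\in U$ by Lemma 2.1. So if $d\in\{0,1\}^n$ and $d_j=1$ for $j\in B$, the left side of (3) is $m$, while its right side is
$$\Delta=\delta^*(u\mid F(N\mathbf e+d))-N\delta^*(u\mid F(\mathbf e)).$$

If $z_B(\mathbf e)\notin F(\mathbf e)$, take $d=\mathbf e$. Then $\Delta=\delta^*(u\mid F(\mathbf e))<m$.

If $z_B(\mathbf e)\in F(\mathbf e)$, let $d$ be the indicator vector of $B$. Then $s_{B,i}(N\mathbf e+d)=(N+1)s_{B,i}(\mathbf e)-1<0$, so $\Delta<(N+1)m-Nm=m$.

In both cases (3) fails. □

## 3. Application to perturbed linear programs

Fix $c\in\Re^m$. Let $\Sigma(p)$ be the solution set of
$$\min\ c^Tz\quad\text{s.t.}\quad Az\le p,$$
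and put $S(x)=\Sigma(h(x))$. Under AM2, call $(u,B)$ *admissible* if $\|u\|=1$, $B\in\mathcal B$, and $z_B(b)$ is a point of $S(x)$ at which $\langle u,\cdot\rangle$ attains its maximum over $S(x)$. Since $S(x)$ is a face of $G(x)$, every unit vector occurs in an admissible pair. For each $B$ the admissible vectors $u$ form a compact set, so we may define
$$\gamma=\max\{\|A_B^{-T}u\|\mid (u,B)\text{ admissible}\}.\tag{11}$$

The proof below uses the standard principle that an optimal basis remains optimal as long as it remains feasible.

**Theorem 3.1.** *If AM2 holds, then $\gamma\le L$ and*
$$\rho_H(\Sigma(p),\Sigma(p'))\le\gamma\|p-p'\|\qquad\text{for all }p,p'\in U.$$
*No smaller constant is valid on any neighbourhood of $b$. If AM1 also holds, then for all small $\alpha>0$,*
$$\rho_H(S(x+\alpha v),S(x))\le\gamma\|h(x+\alpha v)-h(x)\|.$$

**Proof.** The bound $\gamma\le L$ is immediate from (11). Let $(u,B)$ be admissible and $p\in U$, so that $z_B(p)\in F(p)$. For $z\in F(p)$ put $g=z-z_B(p)$. Then $A_Bg\le0$, and the inequalities outside $B$ are strict at $z_B(b)$. Hence $z_B(b)+tg\in G(x)$ for small $t>0$.

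Since $z_B(b)$ is optimal, $c^Tg\ge0$, which shows that $z_B(p)\in\Sigma(p)$. If moreover $z\in\Sigma(p)$, then $c^Tg=0$. In that case $z_B(b)+tg\in S(x)$, and so $\langle u,g\rangle\le0$. Consequently
$$\delta^*(u\mid\Sigma(p))=\langle u,z_B(p)\rangle=\langle A_B^{-T}u,\ p_B\rangle\qquad(p\in U).\tag{12}$$
The Lipschitz estimate follows from (2) and (12), and the last assertion is the case $p=h(x+\alpha v)$, $p'=b$.

For sharpness, let $(u,B)$ attain the maximum in (11). Take $p'=b$, and let $p-b$ equal $tA_B^{-T}u$ on $B$ and vanish elsewhere, with $t>0$ small. By (12) the support functions at $u$ differ by $t\gamma^2=\gamma\|p-b\|$. □

**Remark 3.2.** At a vertex, the pseudo-inverse appearing in [13, Theorem 3.5] is $A_B^{-T}$, so (11) is the constant of that theorem with the maximum restricted to vertices. The constant of Li (1994), in the form used in [13, Theorem 3.8], is the maximum of $\|A_B^{-1}\|$ over all bases, and it is at least $L$. Both estimates are thus recovered for small $\alpha$, without AM3 and without assuming that $S(x)$ has more than one point.
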